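# LOCAL SOLUTIONS OF OPTIMALITY SYSTEM POD FOR LINEAR-QUADRATIC PARABOLIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality system proper orthogonal decomposition (OS-POD) reduces an optimal control problem by means of the POD basis of the controlled trajectory. Its global solutions are known to converge as the rank grows. We ask whether its local solutions do, for strictly convex tracking problems with a selfadjoint linear parabolic equation and POD in the pivot space. Under an independence condition on the control shape functions, we prove that for Baire generic initial states and targets *every* control is an accumulation point of local minimizers. The behavior is different if, under the same condition, there is one input and the initial state is a multiple of its shape function. The positive POD eigenvalues are then simple and repel each other. If the initial state is nonzero, the OS-POD gradient converges uniformly on bounded sets, without any gap assumption. If it is zero, stationary points accumulate only at optimal controls with a possibly delayed start.

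**Mathematics Subject Classification.** 35K90, 49N10, 65K10, 65M60.

*Keywords and phrases.* Optimal control, proper orthogonal decomposition, spurious local minimizers, eigenvalue repulsion.

## 1. INTRODUCTION

This paper concerns reduced-order approximations of the tracking problem

$$\min J(y,u)=\frac\beta2\int_0^T\|y-z\|_H^2\,dt+\frac12\int_0^T|u|^2\,dt\quad\text{s.t.}\quad \dot y+\mathcal Ay=\mathcal Bu,\quad y(0)=y_0. \tag{P}$$

Here $\mathcal A$ is a positive selfadjoint operator with compact inverse in a Hilbert space $H$, and $\mathcal Bu=\sum_{k=1}^m u_kb_k$. The problem is strictly convex, so its only local solution is the optimal control $u^*$.

A POD basis computed at a reference control may be unsuitable at $u^*$. Kunisch and Volkwein [7] therefore made the basis part of the optimization. Their OS-POD problem of rank $\ell$ is

$$\min J(y^W,u)\quad\text{s.t.}\quad\begin{cases}W\text{ is a POD space of rank }\ell\text{ for the state driven by }u,\\ y^W\text{ is the Galerkin approximation of that state in }W.\end{cases} \tag{P$^\ell$}$$

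Since $W$ depends on $u$, convexity is lost. A descent method for $(\mathrm P^\ell)$ can only be expected to find a local minimizer, and a method based on the optimality system only a stationary point. Do these approach $u^*$ as $\ell\to\infty$?

We study this question for POD in the inner product of $H$, assuming that the vectors $\mathcal A^{-j}b_k$ are linearly independent. Our main result is that, for a dense $G_\delta$ set of data $(y_0,z)$, the local minimizers accumulate at every point of the control space.

The mechanism is a competition for the last place in the basis. Near a control whose trajectory has rank $\ell-1$, that place can be occupied by a weak, rapidly decaying component of the initial state. Changing the control creates a new mode, which at some point displaces this component. If the component correlates with the target, the reduced cost then rises by a small but very steep step. We show that such steps can enclose a control on all sides.

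We also find a case in which this cannot happen. If $m=1$ and $y_0$ is a multiple of $b_1$, the sine of the energy angle between two POD modes is at most the relative gap of their eigenvalues. This cancels the small denominators in the derivative of the POD space. For $y_0\ne0$ we deduce that bounded sequences of stationary points converge to $u^*$. For $y_0=0$ we confine their limits to a one-parameter family.

We turn to earlier work. Existence and an optimality system for OS-POD were established in [7], the latter assuming distinct eigenvalues. The closest result is due to Kunisch and Müller [6], who proved convergence of the POD approximation uniformly in the forcing and deduced convergence of OS-POD. Uniform convergence of the cost controls global minimizers, but not local ones. In [3, 14] OS-POD steps are combined with the a-posteriori estimate of [13], and a-priori estimates for a fixed basis are given in [5]. Formulas for derivatives of POD modes and truncated singular value decompositions, with eigenvalue gaps in the denominators, appear in [1, 4].

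Our eigenvalue argument uses the Lyapunov structure of state covariances, see [2]. For Gramians of symmetric single-input systems, simplicity of the eigenvalues is known from the theory of Hankel operators [8]; see also [9] for several inputs. Here we need a quantitative statement for arbitrary controlled trajectories.

Section 2 contains the setting and the main results. Section 3 treats the heat equation and shows that spectral gaps alone do not restore convergence. The theorems are proved in the Appendix.

## 2. LOCAL MINIMIZERS AND STATIONARY POINTS

The following is assumed throughout.

- $T,\beta>0$, and $V\subset H$ are infinite-dimensional separable real Hilbert spaces with dense and compact embedding.
- The form $a$ is symmetric, continuous and coercive on $V$, with associated operator $\mathcal A$. We put $\|\xi\|_V^2=a(\xi,\xi)$.
- $b_1,\dots,b_m\in H$, and the control space is $U=L^2(0,T;\mathbb R^m)$.
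- $(y_0,z)\in V\times L^2(H)$, where $L^2(H)$ stands for $L^2(0,T;H)$, and similarly for other spaces.

This is the setting of [7] with no nonlinearity, unit control weight and $X=H$. Norms and inner products without subscript are those of $H$, $L^2(0,T)$, $U$ or $L^2(H)$. Theorems 2.2 and 2.3 also require:

$$\text{the vectors }\mathcal A^{-j}b_k,\quad j\ge0,\ 1\le k\le m,\quad\text{are linearly independent.} \tag{H}$$

For $m=1$ this says that $b_1$ is not a finite sum of eigenvectors of $\mathcal A$. For any $m$ it holds if $\mathcal Bc\notin D(\mathcal A)$ for all $c\ne0$, as one sees from the lowest power of $\mathcal A^{-1}$ in a linear relation.

The state is $y=y[u]=e^{-t\mathcal A}y_0+\mathcal Su\in H^1(H)\cap L^2(D(\mathcal A))$, and $\hat J(u)=J(y[u],u)$. We identify $w\in L^2(H)$ with the Hilbert–Schmidt operator $\chi\mapsto\int_0^T\chi w\,dt$ from $L^2(0,T)$ to $H$. Its operator norm satisfies $\|w\|_{\rm op}\le\|w\|$. The operator of $y$ is written $\mathcal Y$, and $\xi\otimes\chi$ denotes the function $t\mapsto\chi(t)\xi$.

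Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\mathcal R=\mathcal Y\mathcal Y^*$ and put $\sigma_i=\sqrt{\lambda_i}$. The singular value decomposition

$$y=\sum_{\sigma_i>0}\sigma_i\,\psi_i\otimes\varphi_i$$

converges in $L^2(V)$. For $u$ in the open set $U_\ell=\{u:\lambda_\ell>0\}$, a *POD space* is $W=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$ for any such decomposition. We write $P$ for the $H$-orthogonal projection onto $W$, and $P^\perp=I-P$. The Galerkin state $y^W\in H^1(W)$ solves

$$\langle\dot y^W,w\rangle+a(y^W,w)=\langle\mathcal Bu,w\rangle\quad(w\in W),\qquad y^W(0)=Py_0 .$$

The reduced cost of $(\mathrm P^\ell)$ is

$$\hat J^\ell(u)=\min\{J(y^W,u): W\text{ is a POD space of rank }\ell\text{ for }y[u]\},\qquad u\in U_\ell .$$

Where $\lambda_\ell>\lambda_{\ell+1}$, the space $W$ is unique and $\hat J^\ell$ is smooth (Lemma A.1). Such a control is *stationary* if $\nabla\hat J^\ell(u)=0$. For simple eigenvalues, this is the condition expressed by the optimality system of [7, Thm. 2.3].

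**Proposition 2.1.** *Let $r=\dim\operatorname{span}\{y_0,b_1,\dots,b_m\}$. For every control, each positive eigenvalue of $\mathcal R$ has multiplicity at most $r$. If $r=1$ and $\lambda_i,\lambda_j>0$, then*

$$\operatorname{dist}_V(\psi_j,\mathbb R\psi_i)\le\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}\,\|\psi_j\|_V. \tag{2.1}$$

*Proof.* Test the state equation with $\xi\in V$, multiply by $\langle y,\xi\rangle$ and integrate:

$$a(\mathcal R\xi,\xi)=\int_0^T\langle\mathcal Bu,\xi\rangle\langle y,\xi\rangle\,dt+\tfrac12\langle y_0,\xi\rangle^2-\tfrac12\langle y(T),\xi\rangle^2. \tag{2.2}$$

This quadratic form is nonpositive if $\xi\perp y_0,b_1,\dots,b_m$. Hence it is not positive definite on any subspace of dimension $r+1$. On the eigenspace of $\lambda>0$ it equals $\lambda\|\xi\|_V^2$, which proves the first claim.

Let $r=1$ and $i\ne j$. The matrix of the form in the basis $\psi_i,\psi_j$ has positive diagonal and is not positive definite. Its determinant is therefore nonpositive:

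$$4\lambda_i\lambda_j\|\psi_i\|_V^2\|\psi_j\|_V^2\le(\lambda_i+\lambda_j)^2a(\psi_i,\psi_j)^2 .$$

The square of the distance in (2.1) is $\|\psi_j\|_V^2-a(\psi_i,\psi_j)^2/\|\psi_i\|_V^2$, and (2.1) follows. $\square$

A closed, bounded, convex set $\mathcal C\subset U_\ell$ will be called a *trap* for $\hat J^\ell$ if

$$\inf_{\mathcal C}\hat J^\ell<\inf_{\partial\mathcal C}\hat J^\ell .$$

By weak lower semicontinuity (Lemma A.1), the infimum over a trap is attained, necessarily at an interior point. Thus every trap contains a local minimizer.

**Theorem 2.2.** *Let* (H) *hold. There is a dense $G_\delta$ set of data $(y_0,z)\in V\times L^2(H)$ for which every nonempty open subset of $U$ contains a trap for $\hat J^\ell$ for infinitely many $\ell$. For these data and every $u\in U$, there are ranks $\ell_n\to\infty$ and local minimizers $u_n$ of $\hat J^{\ell_n}$ with $u_n\to u$ in $U$.*

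In particular, there is no nonempty open set of data on which all local solutions converge, even if only those in a fixed neighborhood of $u^*$ are considered. The traps we construct are small and shallow, and we make no claim about how often an algorithm meets them. Nor do we claim that $\lambda_\ell>\lambda_{\ell+1}$ at these minimizers. Spurious minimizers with spectral gaps are given in Section 3.

We now consider $r=1$. For $0\le\tau\le T$, let $u^*_\tau$ minimize $\hat J$ among the controls that vanish on $(0,\tau)$. Thus $u_0^*=u^*$ and $u_T^*=0$.

**Theorem 2.3.** *Let $m=1$, let $b=b_1$ satisfy* (H), *and let $y_0=cb\in V$ with $c\in\mathbb R$. The target $z\in L^2(H)$ is arbitrary.*

(i) *If $c\ne0$, every $\hat J^\ell$ is defined and smooth on $U$, and $\nabla\hat J^\ell\to\nabla\hat J$ uniformly on bounded sets. Every bounded sequence with $\nabla\hat J^{\ell_n}(u_n)\to0$ and $\ell_n\to\infty$ converges to $u^*$ in $U$.*

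(ii) *If $c=0$, every $\hat J^\ell$ is defined and smooth on $U\setminus\{0\}$. Every sequence with $\nabla\hat J^{\ell_n}(u_n)=0$ and $\ell_n\to\infty$ is relatively compact in $U$, and its accumulation points belong to $\{u_\tau^*:0\le\tau\le T\}$.*

The theorem needs no hypothesis on the POD eigenvalues and no adjoint snapshots. We do not know whether limits other than $u^*$ actually occur in (ii).

## 3. THE HEAT EQUATION

Let $\mathcal A$ be the negative Dirichlet Laplacian on a bounded domain $\Omega\subset\mathbb R^d$. Let the $b_k$ be the indicator functions of disjoint balls with closures in $\Omega$. No nontrivial combination of them lies in $H_0^1(\Omega)$, so (H) holds. Theorem 2.2 therefore applies for every dimension, horizon and number of actuators, with generic data in $H_0^1(\Omega)\times L^2((0,T)\times\Omega)$.

The proof of Theorem 2.2 uses eigenvalues that nearly cross. One might hope to recover convergence by accepting only nondegenerate minimizers with well separated eigenvalues. This fails, even for smooth initial states and targets.

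**Theorem 3.1.** *Let $\Omega=(0,1)$, $m=1$, and let $b=b_1\in L^2(0,1)$ satisfy $b(1-x)=b(x)$ and $\int_0^1b(x)\sin\pi x\,dx\ne0$. There are $y_0\in V\cap C^\infty([0,1])$ and $z\in C^\infty([0,T]\times[0,1])$ with $u^*\neq0$, and controls $u_\ell\to0$, such that for every $\ell\ge1$*

$$\lambda_i(u_\ell)>2\lambda_{i+1}(u_\ell)\quad(1\le i\le\ell),\qquad\nabla\hat J^\ell(u_\ell)=0,\qquad\nabla^2\hat J^\ell(u_\ell)\ge\tfrac12I .$$

The indicator function of $(1/3,2/3)$ is an admissible $b$. Hence the condition on $y_0$ in Theorem 2.3(i) cannot be dropped. The example also shows that a small OS-POD gradient does not certify accuracy, however large the rank. The bound $\|u-u^*\|\le\|\nabla\hat J(u)\|$ of [13], which uses the full adjoint equation, does.

## APPENDIX

We have $\|\mathcal A\mathcal Su\|\le\|\mathcal Bu\|$. Truncating the eigenvector expansions of the $b_k$ shows that $\mathcal A\mathcal S:U\to L^2(H)$ is a norm limit of compact operators. Hence it is compact, and so is $\mathcal S:U\to L^2(V)$.

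For a POD space $W$ we use the notation

$$e=y-y^W,\qquad\theta=y^W-Py,\qquad\varepsilon^2=\|P^\perp y\|_{L^2(V)}^2=\sum_{j>\ell}\lambda_j\|\psi_j\|_V^2 .$$

The last identity, see [11], follows from the orthonormality of the $\varphi_j$. We have $\theta(0)=0$ and $\langle\dot\theta,w\rangle+a(\theta,w)=a(P^\perp y,w)$ for $w\in W$. Taking $w=\theta$ gives

$$\|\theta\|_{C([0,T];H)}\le\varepsilon,\qquad\|e\|_{L^2(V)}\le2\varepsilon. \tag{A.1}$$

With $\mathfrak b(\xi,w)=\int_0^T\big(a(\xi,w)-\langle\xi,\dot w\rangle\big)dt$, Galerkin orthogonality reads

$$\mathfrak b(e,w)=0\qquad\text{for all }w\in H^1(W)\text{ with }w(T)=0. \tag{A.2}$$

**Lemma A.1.** *The minimum defining $\hat J^\ell$ is attained, and $\hat J^\ell$ is weakly sequentially lower semicontinuous on $U_\ell$. Near a point with $\lambda_\ell>\lambda_{\ell+1}$, both $y^W$ and $\hat J^\ell$ are smooth in $(u,y_0,z)$. Normalized eigenvectors of simple positive eigenvalues can locally be chosen smooth with values in $V$.*

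*Proof.* The first part follows the existence proof in [7]. Let $u_n\rightharpoonup u$, with all these controls in $U_\ell$, and choose any POD bases for the $u_n$. Then $\mathcal R_n\to\mathcal R$ in $\mathcal L(H,V)$, and $\mathcal R:H\to V$ is compact. Along a subsequence, the vectors $\psi_i^n=\mathcal R_n\psi_i^n/\lambda_i^n$, $i\le\ell$, therefore converge in $V$ to a POD basis for $u$. The Galerkin states converge in $L^2(H)$. This gives semicontinuity, and attainment follows by taking $u_n=u$.

If $\lambda_\ell>\lambda_{\ell+1}$, the Riesz integral shows that $P$ is smooth. The vectors $\mathcal RP\psi_i$, with $\psi_i$ frozen at the base point, locally form a basis of $W$ that is smooth in $V$. In this basis the Galerkin equation is a linear differential system whose coefficients depend smoothly on the parameters. The same argument applies to the projection of a simple eigenvalue. $\square$

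The next lemma rests on the fact that the span of a trajectory is controlled invariant in the sense of [15].

**Lemma A.2.** *Let* (H) *hold, and suppose that the values of $y=y[u]$ span a finite-dimensional space $W_0$. Then $W_0\subset D(\mathcal A)$, and $\mathcal Bc\in W_0$ only for $c=0$. If also $y_0\in\operatorname{ran}\mathcal B$, then $y_0=0$ and $u=0$.*

*Proof.* For almost all $t$ we have $y(t)\in D(\mathcal A)$ and $\mathcal Ay(t)=\mathcal Bu(t)-\dot y(t)\in W_0+\operatorname{ran}\mathcal B$. By continuity, these $y(t)$ span $W_0$. Hence $\mathcal A=C+\mathcal BG$ on $W_0$, with linear maps $C:W_0\to W_0$ and $G:W_0\to\mathbb R^m$.

Let $\mathcal K=\operatorname{span}\{\mathcal A^{-j}b_k:j\ge1,\ k\le m\}$. In a basis $(w_i)$ of $W_0$ with $Cw_i=\sum_jC_{ij}w_j$ we obtain

$$w_i-\sum_jC_{ij}\mathcal A^{-1}w_j\in\mathcal K .$$

Since $\mathcal A^{-1}\mathcal K\subset\mathcal K$, Cramer's rule gives $q(\mathcal A^{-1})W_0\subset\mathcal K$, where $q(x)=\det(I-xC)$. As $q(0)=1$, the inclusion $\mathcal Bc\in W_0$ implies $\mathcal Bc\in\mathcal K$. By (H), $c=0$.

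Apply this to $\mathcal B(u-Gy)=\dot y+Cy\in W_0$. We get $u=Gy$ and $\dot y+Cy=0$. If $y_0\in\operatorname{ran}\mathcal B$, then $y_0=0$, and so $y=0$ and $u=0$. $\square$

**Lemma A.3.** *Let* (H) *hold and let $L\in\mathbb N$. The triples $(\bar y_0,\bar z,\bar u)$ with the following properties are dense in $V\times L^2(H)\times U$.*

(a) *$\bar u\in H^1(\mathbb R^m)$ and $\bar u(T)=0$.*

(b) *The values of the associated state $\bar y$ span a space $W_0$ of finite dimension $N\ge L$.*

(c) *There is an infinite-dimensional closed span $H_0$ of eigenvectors of $\mathcal A$, containing $W_0$ and $\operatorname{ran}\mathcal B$, such that*

$$\bar y-\bar z=-\dot p+\mathcal Ap+r_\perp,\qquad p\in H^1(W_0),\quad p(T)=0,\quad r_\perp\in L^2(H_0^\perp).$$

*Proof.* Let $(y_0,z,u)$ be given. For $j\ge1$ let $k(j)\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$. With the unit vectors $\mathbf e_k$ of $\mathbb R^m$, put

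$$\omega_j(t)=e^{(t-T)/j}\mathbf e_{k(j)},\qquad w_j=(\mathcal A+1/j)^{-1}b_{k(j)} .$$

The differences $\omega_j-\omega_{j+m}$ span a dense subspace of $U$. Indeed, if $h$ is orthogonal to them, each entire function $s\mapsto\int_0^Th_k(t)e^{s(t-T)}dt$ is constant by the identity theorem. It tends to $0$ as $s\to+\infty$, so $h=0$.

Choose $\tilde u=\sum_{j\le n}c_j\omega_j$ close to $u$, with $\tilde u(T)=0$. Then choose finitely many eigenvectors $\xi_i$, belonging to distinct eigenvalues $\alpha_i$, such that

$$\tilde y(t)=\sum_{j\le n}c_je^{(t-T)/j}w_j+\sum_ie^{-\alpha_it}\xi_i \tag{A.3}$$

has initial value close to $y_0$ in $V$. This function solves the state equation with control $\tilde u$.

Let $H_0$ be the closed span of the $\xi_i$ and of the components of the $b_k$ in all eigenspaces of $\mathcal A$. It is infinite-dimensional by (H). The span $\mathcal W$ of the $\xi_i$ and all $w_j$, $j\ge1$, is dense in $D(\mathcal A)\cap H_0$ for the graph norm. To see this, let $h\in H_0$ be orthogonal to $\mathcal A\mathcal W$. The meromorphic functions $\langle\mathcal A(\mathcal A+s)^{-1}b_k,h\rangle$ have zeros accumulating at the regular point $0$, so all their residues vanish. Since also $h\perp\xi_i$, we get $h=0$.

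Consider finite sums $p$ of terms $w\otimes\chi$ with $w\in\mathcal W$, $\chi\in H^1(0,T)$ and $\chi(T)=0$. The functions $-\dot p+\mathcal Ap$ are dense in $L^2(H_0)$. This holds because $\mathcal W$ approximates every eigenvector in $H_0$ in the graph norm, and $\chi\mapsto-\dot\chi+\alpha\chi$ maps onto $L^2(0,T)$. Choose $p$ such that $-\dot p+\mathcal Ap$ is close to the $H_0$-component of $\tilde y-z$, and let $r_\perp$ be the other component.

Increase $n$, adding zero coefficients, until $n\ge2m$ and $W_0=\operatorname{span}\{w_1,\dots,w_n,\xi_i\}$ has dimension at least $L$ and contains the values of $p$. Perturb $c_1,\dots,c_n$ slightly so that all are nonzero, keeping their sum over each residue class equal to zero. Call the resulting control and state $\bar u$ and $\bar y$. The exponents in (A.3) are distinct, so $\bar y$ spans $W_0$. Finally, define $\bar z$ by (c). $\square$

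For such a triple, let $P_0$ and $\Pi_0$ be the orthogonal projections onto $W_0=\operatorname{ran}\bar{\mathcal Y}$ and $\operatorname{ran}\bar{\mathcal Y}^*$. Put $\mathcal Iv(t)=\int_0^tv\,ds$ and define the continuous seminorm

$$d(v)=\|P_0^\perp(\mathcal Sv)\Pi_0^\perp\|_{\rm op},\qquad v\in U.$$

To first order, $d(v)$ is the largest new singular value created by the perturbation $v$.

**Lemma A.4.** *There is $C_0$ such that $\|\mathcal Iv\|+\|\mathcal Sv\|\le C_0\,d(v)$ for all $v\in U$.*

*Proof.* Since $\mathcal Sv=\mathcal B\mathcal Iv-\mathcal A\mathcal S\mathcal Iv$, it suffices to estimate $\mathcal Iv$. Suppose that $d(v_n)\to0$, while $g_n=\mathcal Iv_n$ has norm one and converges weakly to $g$. Then $w=\mathcal Bg-\mathcal A\mathcal Sg=\frac d{dt}\mathcal Sg$ satisfies $P_0^\perp w\Pi_0^\perp=0$, so it has finite rank. Thus $\mathcal Sg$ takes values in a finite-dimensional space, and $g=0$ by Lemma A.2.

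By compactness, $\mathcal A\mathcal Sg_n\to0$ and $(\mathcal Bg_n)\Pi_0\to0$ in $L^2(H)$. Hence $\|P_0^\perp\mathcal Bg_n\|_{\rm op}\to0$. These operators have rank at most $m$, so they also tend to zero in $L^2(H)$. By Lemma A.2, $P_0^\perp\mathcal B$ is injective on $\mathbb R^m$. Therefore $g_n\to0$ in norm, a contradiction. $\square$

*Proof of Theorem 2.2.* Fix a triple as in Lemma A.3 and $0<\eta\le1$, and put $\ell=N+1$. Let $f$ run through a sequence of unit eigenvectors in $H_0$ with eigenvalues $\kappa\to\infty$. Set

$$\delta=\kappa^{-3/2},\qquad\phi(t)=c_\kappa e^{-\kappa t},\qquad F=f\otimes\phi,$$

where $c_\kappa>0$ is determined by $\|\phi\|=1$. For large $\kappa$ we have $c_\kappa\le2\sqrt\kappa$. Both $f$ and $\phi$ tend weakly to zero. Consider the open set of data with

$$\|y_0-\bar y_0-\delta c_\kappa f\|_V+\|z-\bar z-\eta F\|<\delta^3, \tag{A.4}$$

and the closed, bounded, convex set

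$$\mathcal C=\{\bar u+v:\ d(v)\le(1+\gamma)\delta,\ \|v\|^2\le M\delta\}.$$

The constants $\gamma\in(0,1)$ and $M$ are chosen in Step 4, independently of $\kappa$. We show that, for large $\kappa$, the set $\mathcal C$ is a trap for all data in (A.4). The symbols $O$ and $o$ refer to $\kappa\to\infty$. They are uniform in these data, in $u=\bar u+v\in\mathcal C$, and in the choice of the POD basis.

*Step 1: the last POD mode.* The state is $y=\bar y+E$, where $E=\mathcal Sv+\delta F+O(\delta^3)$ in $L^2(V)$. Lemma A.4 and the energy inequality give

$$\|\mathcal Sv\|=O(\delta),\qquad\|\mathcal Sv\|_{L^2(V)}^2\le\|\mathcal Bv\|\,\|\mathcal Sv\|=O(\delta^{3/2})=o(\delta^2\kappa). \tag{A.5}$$

Thus $\|E\|=O(\delta)$ and $\|E\|_{L^2(V)}=O(\delta\sqrt\kappa)$.

Let $P_N$ and $\Pi_N$ project onto the first $N$ left and right singular vectors of $\mathcal Y$. From $\|P_N^\perp\mathcal Y\|_{\rm op}=\sigma_{N+1}\le\|E\|$ we get $P_N^\perp\bar{\mathcal Y}=O(\delta)$, and hence $P_N^\perp P_0=O(\delta)$. The two projections have the same finite rank, so $P_N-P_0=O(\delta)$. Likewise $\Pi_N-\Pi_0=O(\delta)$. In operator norm it follows that

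$$Z:=P_N^\perp\mathcal Y=P_N^\perp\mathcal Y\Pi_N^\perp=P_0^\perp E\Pi_0^\perp+O(\delta^2)=D+\delta F+o(\delta),$$

where $D=P_0^\perp(\mathcal Sv)\Pi_0^\perp$.

The operators $D$ and $F$ almost decouple. Since $\|(\mathcal Sv)(t)\|\le\sqrt t\,\|\mathcal Bv\|$,

$$\Big\|\int_0^T\phi\,\mathcal Sv\,dt\Big\|=O(\sqrt\delta/\kappa)=o(\delta).$$

With $h=\langle\mathcal B\mathcal Iv(\cdot),f\rangle$ we have $(\mathcal Sv)^*f=h-\kappa e^{-\kappa\,\cdot}*h$, where $*$ denotes convolution on $(0,t)$. Hence

$$\|(\mathcal Sv)^*f\|\le2|\mathcal B^*f|\,\|\mathcal Iv\|=o(\delta).$$

As $P_0f\to0$ and $\Pi_0\phi\to0$, we obtain $\|D\phi\|+\|D^*f\|=o(\delta)$. Compress $D$ to the orthogonal complements of $\phi$ and $f$, and call the result $D_1$. Then

$$Z=D_1+\delta F+o(\delta),\qquad D_1\phi=0,\quad D_1^*f=0,\quad\|D_1\|_{\rm op}=d(v)+o(\delta). \tag{A.6}$$

In particular, $\sigma_\ell=\|Z\|_{\rm op}=\max\{d(v),\delta\}+o(\delta)$, so $\mathcal C\subset U_\ell$.

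Now $(\psi_\ell,\varphi_\ell)$ is a leading singular pair of $Z$, and therefore

$$\lambda_\ell\psi_\ell=D_1D_1^*\psi_\ell+\delta^2\langle\psi_\ell,f\rangle f+o(\delta^2).$$

If $d(v)\le(1-\gamma)\delta$, the component of this equation orthogonal to $f$ gives $\psi_\ell=\pm f+o(1)$. In the same way, $\varphi_\ell=\pm\phi+o(1)$. If $d(v)=(1+\gamma)\delta$, the component along $f$ gives $\langle\psi_\ell,f\rangle=o(1)$. Let $\Pi$ project onto $\varphi_1,\dots,\varphi_\ell$. Since $P_Nf=o(1)$, we have shown

$$\begin{aligned}\|P^\perp f\|+\|\Pi^\perp\phi\|&=o(1)&&\text{if }d(v)\le(1-\gamma)\delta,\\ \|Pf\|&=o(1)&&\text{if }d(v)=(1+\gamma)\delta.\end{aligned} \tag{A.7}$$

*Step 2: the Galerkin error.* We have $P^\perp\mathcal Y=\mathcal Y\Pi^\perp=\bar{\mathcal Y}\Pi_0\Pi^\perp+E\Pi^\perp$ and $\Pi_0\Pi^\perp=O(\delta)$. By (A.5),

$$\varepsilon\le\delta\sqrt\kappa\,\big(\|\Pi^\perp\phi\|+o(1)\big). \tag{A.8}$$

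From $e=P^\perp y-\theta$ we obtain

$$\langle F,e\rangle=\langle P^\perp f,Z\phi\rangle-\int_0^T\phi\,\langle Pf,\theta\rangle\,dt .$$

The first term is $\delta\|P^\perp f\|^2+o(\delta)$ by (A.6). By (A.1), (A.8) and $\|\phi\|_{L^1}\le2/\sqrt\kappa$, the integral has modulus at most $2\delta\|Pf\|\,\|\Pi^\perp\phi\|+o(\delta)$. Thus $|\langle F,e\rangle|\le3\delta+o(\delta)$ on $\mathcal C$, and (A.7) yields

$$\langle F,e\rangle=\begin{cases}o(\delta)&\text{if }d(v)\le(1-\gamma)\delta,\\ \delta+o(\delta)&\text{if }d(v)=(1+\gamma)\delta.\end{cases} \tag{A.9}$$

*Step 3: the reduced cost.* We claim that

$$J(y^W,u)=\hat J(u)+\beta\eta\langle F,e\rangle+o(\delta). \tag{A.10}$$

The difference $J(y^W,u)-\hat J(u)$ equals $-\beta\langle y-z,e\rangle+\frac\beta2\|e\|^2$, and

$$y-z=(-\dot p+\mathcal Ap)+r_\perp-\eta F+O(\delta)\quad\text{in }L^2(H).$$

We have $\|e\|_{L^2(V)}=O(\delta\sqrt\kappa)$ and $\delta^2\kappa=o(\delta)$. So only the terms with $p$ and $r_\perp$ remain to be estimated.

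Write $\xi\in W_0$ as $\bar{\mathcal Y}\chi$ with $\chi\in\operatorname{ran}\Pi_0$, and define $\Lambda\xi=\mathcal Y\Pi\chi\in W$. Then $\Lambda\xi-\xi=E\Pi\chi-\bar{\mathcal Y}\Pi^\perp\chi$ has $V$-norm $O(\delta\sqrt\kappa)\|\xi\|$. By (A.2),

$$\langle-\dot p+\mathcal Ap,e\rangle=\mathfrak b(e,p-\Lambda p)=O(\delta^2\kappa)=o(\delta).$$

Let $\Gamma$ project onto $H_0^\perp$. The functions $\bar y$, $\mathcal Sv$ and $F$ take values in $H_0$, so $\Gamma y=O(\delta^3)$. Hence $\Gamma\psi_i=\Gamma\mathcal Y\varphi_i/\sigma_i=O(\delta^2)$ for $i\le\ell$. Since $y^W$ is bounded in $L^2(H)$, we get $\langle r_\perp,e\rangle=O(\delta^2)$. This proves (A.10).

*Step 4: the boundary of $\mathcal C$.* Expand

$$\hat J(\bar u+v)=\hat J(\bar u)+g(v)+\tfrac12\|v\|^2+\tfrac\beta2\|\mathcal Sv\|^2 .$$

By Lemma A.3(a), the linear term is

$$g(v)=-\langle\dot{\bar u},\mathcal Iv\rangle+\beta\langle y[\bar u]-z,\mathcal Sv\rangle .$$

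Lemma A.4 gives $|g(v)|\le C_1d(v)$, with $C_1$ independent of $\gamma$, $M$ and large $\kappa$. Choose $\gamma\in(0,1)$ with $4C_1\gamma\le\beta\eta$, and put $M=4C_1+6\beta+2$.

At a boundary point of $\mathcal C$, one of the two constraints is active. If $\|v\|^2=M\delta$, Steps 2 and 3 give

$$\hat J^\ell(\bar u+v)-\hat J^\ell(\bar u)\ge(M/2-2C_1-3\beta)\delta+o(\delta)=\delta+o(\delta).$$

If $d(v)=(1+\gamma)\delta$, put $v_1=\frac{1-\gamma}{1+\gamma}v$. Then $\bar u+v_1\in\mathcal C$, $d(v_1)=(1-\gamma)\delta$ and $d(v-v_1)=2\gamma\delta$. The quadratic part of the expansion is smaller at $v_1$ than at $v$. By (A.9) and (A.10),

$$\hat J^\ell(\bar u+v)-\hat J^\ell(\bar u+v_1)\ge(\beta\eta-2C_1\gamma)\delta+o(\delta)\ge\tfrac12\beta\eta\delta+o(\delta).$$

Hence $\mathcal C$ is a trap for large $\kappa$.

*Step 5: category argument.* Let $\mathcal O$ belong to a countable base of open balls of $U$, and let $L\in\mathbb N$. Denote by $\mathcal G(\mathcal O,L)$ the interior of the set of data for which $\mathcal O$ contains a trap of some rank $\ell\ge L$.

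This open set is dense. Indeed, Lemma A.3 provides $(\bar y_0,\bar z)$ near any given data, with $\bar u\in\mathcal O$. For large $\kappa$ we have $\mathcal C\subset\mathcal O$, so the ball (A.4) lies in $\mathcal G(\mathcal O,L)$. Its center is within $2\kappa^{-1/2}+\eta$ of $(\bar y_0,\bar z)$, and $\eta$ is arbitrary. By Baire's theorem, the intersection of all $\mathcal G(\mathcal O,L)$ is the required dense $G_\delta$ set. Taking balls that shrink to $u$ gives the last assertion. $\square$

In the setting of Theorem 2.3, let $(c,u)\ne(0,0)$. Lemma A.2 shows that all $\lambda_i$ are positive, and Proposition 2.1 that they are simple. By Lemma A.1, every $\hat J^\ell$ is smooth near $u$. The following estimate contains no spectral gap.

**Lemma A.5.** *In this setting let $\|u\|\le\rho$, $k\in L^2(0,T)$ and $v=ck+k*u$. Then*

$$|\langle\nabla\hat J^\ell(u)-\nabla\hat J(u),v\rangle|\le C\|k\|\Big(\varepsilon+\frac{\varepsilon^2}{\sigma_\ell}\Big), \tag{A.11}$$

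*where $C$ depends on $\rho$ and the data, but not on $u$, $k$ or $\ell$.*

*Proof.* Primes denote derivatives along $u+sv$ at $s=0$. By time invariance, $\mathcal Sv=k*y$. Hence $\mathcal R'=\mathcal Y\mathcal M\mathcal Y^*$, where $\mathcal M$ is the sum of $\chi\mapsto k*\chi$ and its adjoint. The Hilbert–Schmidt norm of $\mathcal M$ is at most $2\sqrt T\|k\|$.

Differentiating $\mathcal R\psi_i=\lambda_i\psi_i$ shows that $\psi_i'\in\operatorname{ran}\mathcal Y$. Its expansion in the $\psi_j$ therefore converges in $V$, and

$$\langle\psi_i',\psi_j\rangle=\frac{\sigma_i\sigma_j\langle\mathcal M\varphi_i,\varphi_j\rangle}{\lambda_i-\lambda_j}\qquad(j\ne i).$$

For $i\le\ell$, inequality (2.1) cancels the denominator:

$$\operatorname{dist}_V(\psi_i',W)\le\sum_{j>\ell}\frac{\sigma_i\sigma_j|\langle\mathcal M\varphi_i,\varphi_j\rangle|}{\lambda_i+\lambda_j}\|\psi_j\|_V\le\frac{\varepsilon}{\sigma_i}\|\mathcal M\varphi_i\|.$$

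Let $\sum_{j\le\ell}c_{ij}\psi_j$ be the $V$-orthogonal projection of $\psi_i'$ onto $W$. For small $s$, the formula

$$T_s\psi_i=\psi_i(s)-s\sum_{j\le\ell}c_{ij}\psi_j(s)$$

defines an isomorphism from $W$ onto the POD space of $u+sv$. Its derivative $K$ at $s=0$ satisfies $\|K\psi_i\|_V=\operatorname{dist}_V(\psi_i',W)$. Consequently

$$\|KPy\|_{L^2(V)}=\Big(\sum_{i\le\ell}\lambda_i\|K\psi_i\|_V^2\Big)^{1/2}\le C\|k\|\varepsilon,\qquad\|K\xi\|_V\le C\|k\|\frac{\varepsilon}{\sigma_\ell}\|\xi\|\quad(\xi\in W). \tag{A.12}$$

Let $q\in H^1(W)$ be the reduced adjoint state, defined by $q(T)=0$ and

$$\mathfrak b(\xi,q)=\beta\langle y^W-z,\xi\rangle\qquad\text{for all }\xi\in L^2(W).$$

Testing with $q$ and $-\dot q$ gives $\|q\|_{L^2(V)}+\|\dot q\|\le C$.

The derivative of the Galerkin state has the form $Ky^W+\xi$ with $\xi\in L^2(W)$. Differentiating the identity $\mathfrak b(e(s),T_sq)=0$ from (A.2) yields

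$$\mathfrak b(\xi,q)=\mathfrak b(\mathcal Sv,q)-\mathfrak b(Ky^W,q)+\mathfrak b(e,Kq).$$

The function $k*y^W$ solves the Galerkin equation in the fixed space $W$, with control $v$ and zero initial value. Therefore

$$\mathfrak b(\mathcal Sv,q)=\mathfrak b(k*y^W,q)=\beta\langle y^W-z,k*y^W\rangle.$$

Combining these identities, we find

$$\begin{aligned}\langle\nabla\hat J^\ell(u),v\rangle={}&\langle u,v\rangle+\beta\langle y^W-z,k*y^W\rangle\\&+\beta\langle y^W-z,Ky^W\rangle-\mathfrak b(Ky^W,q)+\mathfrak b(e,Kq).\end{aligned}$$

By (A.1), the first line differs from $\langle\nabla\hat J(u),v\rangle=\langle u,v\rangle+\beta\langle y-z,k*y\rangle$ by at most $C\|k\|\varepsilon$. In the second line write $Ky^W=KPy+K\theta$. Then (A.1) and (A.12) bound it by the right side of (A.11). $\square$

*Proof of Theorem 2.3.* We use Titchmarsh's theorem [12]: if $g,h\in L^1(0,T)$ and $g*h=0$ on $(0,T)$, then $g=0$ on $(0,t_1)$ and $h=0$ on $(0,t_2)$ for some $t_1,t_2\in[0,T]$ with $t_1+t_2\ge T$.

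We first estimate $\varepsilon$. Summing (2.2) over $\xi=\psi_j$, $j>\ell$, gives

$$\varepsilon^2\le\sigma_{\ell+1}\|P^\perp b\|\,\|u\|+\tfrac12\|P^\perp y_0\|^2 .$$

For a unit vector $\xi\perp W$, the function $h=\langle y(\cdot),\xi\rangle$ satisfies $\|h\|\le\sigma_{\ell+1}$ and $h(0)^2\le\|h\|^2/T+2\|h\|\,\|\dot h\|$. Hence

$$\varepsilon^2\le\sigma_{\ell+1}\Big(\|P^\perp b\|\,\|u\|+\|P^\perp\dot y\|+\frac{\sigma_{\ell+1}}{2T}\Big). \tag{A.13}$$

Let $u_n\rightharpoonup u$ with $(c,u_n)\neq(0,0)$, and let $\ell_n\to\infty$. The index $n$ marks quantities belonging to $(u_n,\ell_n)$, and $y=y[u]$. Since $\sigma_{\ell_n}(u_n)\le\|y_n\|/\sqrt{\ell_n}$, (A.13) gives $\varepsilon_n\to0$. We claim that moreover

$$\varepsilon_n^2/\sigma_{\ell_n}(u_n)\to0\qquad\text{if }(c,u)\ne(0,0). \tag{A.14}$$

Let $H_y$ be the closure of $\operatorname{ran}\mathcal Y$ in $H$. We have

$$\|P_n^\perp\mathcal Y\|_{\rm op}\le\sigma_{\ell_n+1}(u_n)+\|y-y_n\|\to0,$$

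so $P_n^\perp\to0$ strongly on $H_y$. If $\xi\perp H_y$, the continuous function $g(t)=\langle e^{-t\mathcal A}b,\xi\rangle$ satisfies $cg+g*u=0$. This forces $g(0)=0$, by evaluation at $t=0$ if $c\ne0$, and by Titchmarsh's theorem if $c=0$. Thus $b\in H_y$, and $\mathcal Ay=bu-\dot y$ also takes values in $H_y$. Since $\mathcal Ay_n\to\mathcal Ay$ in $L^2(H)$, both $P_n^\perp b$ and $P_n^\perp\dot y_n$ tend to zero. Now (A.14) follows from (A.13).

(i) Let $\|u\|\le\rho$, and choose $\omega>0$ with $\rho/\sqrt{2\omega}\le|c|/2$. In the equivalent norm $\|e^{-\omega t}k\|$, convolution with $u$ has norm at most $|c|/2$. Hence $k\mapsto ck+k*u$ is invertible on $L^2(0,T)$, with inverse bounded uniformly in $u$. By (A.11),

$$\|\nabla\hat J^\ell(u)-\nabla\hat J(u)\|\le C(\varepsilon+\varepsilon^2/\sigma_\ell).$$

The right side tends to zero uniformly on the ball, since otherwise a weakly convergent sequence would contradict (A.14). The last assertion follows from $\|u-u^*\|\le\|\nabla\hat J(u)\|$, which holds because $\nabla^2\hat J\ge I$.

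(ii) For $c=0$, multiplying the control by a nonzero scalar leaves $W$ unchanged and scales $y^W$. Write $\tilde y_n$ for the Galerkin state of $u_n$. Stationarity in the direction $u_n$ gives

$$\|u_n\|^2=\beta\langle z-\tilde y_n,\tilde y_n\rangle\le\tfrac\beta4\|z\|^2 .$$

So every subsequence has a further subsequence with $u_n\rightharpoonup u$. Along it, $\tilde y_n\to y=y[u]$ in $L^2(H)$ by (A.1), and therefore

$$\|u_n\|^2\to\beta\langle z-y,y\rangle. \tag{A.15}$$

If $u=0$, this gives $u_n\to0=u_T^*$.

Let $u\ne0$. For each $k\in L^2(0,T)$ we have $k*u_n\to k*u$ strongly, while $\nabla\hat J(u_n)\rightharpoonup\nabla\hat J(u)$. By (A.11) and (A.14), $\langle\nabla\hat J(u),k*u\rangle=0$ for all $k$. Equivalently, the function $g(t)=\nabla\hat J(u)(T-t)$ satisfies $g*u=0$ on $(0,T)$.

Let $\tau<T$ be maximal with $u=0$ on $(0,\tau)$. By Titchmarsh's theorem, $\nabla\hat J(u)=0$ on $(\tau,T)$. Hence $u=u_\tau^*$. In particular $\langle\nabla\hat J(u),u\rangle=0$, so the limit in (A.15) equals $\|u\|^2$. The convergence is therefore strong. $\square$

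*Proof of Theorem 3.1.* Put $s_0(x)=\sin\pi x$, and for $j\ge1$ put $s_j(x)=\sin2\pi jx$ and $\kappa_j=4\pi^2j^2$. Since $\sum1/\kappa_j<\infty$, the Müntz–Schwartz theorem [10] states that the functions $e^{-\kappa_jt}$ do not span a dense subspace of $L^2(T/4,T/2)$. Mollifying a nonzero function orthogonal to them, we obtain $0\ne\zeta\in C_c^\infty(0,T)$ with

$$\int_0^T\zeta(t)e^{-\kappa_jt}\,dt=0\qquad(j\ge1).$$

With an initial state $y_0=\sum_{j\ge1}c_js_j$ we associate the target $z=e^{-t\mathcal A}y_0+s_0\otimes\zeta$. Then

$$\nabla\hat J(0)(t)=-\beta\langle b,s_0\rangle\int_t^Te^{-\pi^2(s-t)}\zeta(s)\,ds$$

is not identically zero. Hence $u^*\ne0$.

Suppose first that $c_1,\dots,c_\ell\ne0$ and $c_j=0$ for $j>\ell$. At $u=0$ the state has rank $\ell$, the POD space is $\operatorname{span}\{s_1,\dots,s_\ell\}$, and the Galerkin state is exact. Near $u=0$ denote the Galerkin state by $y^\ell[u]$. Up to an additive constant,

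$$\hat J^\ell(u)=\tfrac12\|u\|^2+\tfrac\beta2\|y^\ell[u]-y^\ell[0]\|^2-\beta h(u),\qquad h(u)=\langle y^\ell[u],s_0\otimes\zeta\rangle .$$

The isometry $\xi(x)\mapsto-\xi(1-x)$ commutes with $\mathcal A$, fixes $y_0$, and changes the signs of $b$ and $s_0$. It therefore maps $y^\ell[u]$ to $y^\ell[-u]$. Thus $h$ is odd, and $h''(0)=0$.

Next, differentiate $y^\ell=Py^\ell$ at $u=0$ in any direction. Since $Ps_0=0$ there,

$$\langle(y^\ell)'(t),s_0\rangle=\langle P'y^\ell[0](t),s_0\rangle .$$

The right side is a combination of the functions $e^{-\kappa_jt}$, so $h'(0)=0$. We conclude that

$$\nabla\hat J^\ell(0)=0,\qquad\nabla^2\hat J^\ell(0)\ge I. \tag{A.16}$$

We now choose the coefficients inductively, starting from $c_1=e^{-1}$. Suppose that $y_0^{(\ell)}=\sum_{j\le\ell}c_js_j$ has nonzero coefficients and gives $\lambda_i>2\lambda_{i+1}$ for $i\le\ell$ at $u=0$. By (A.16), Lemma A.1 and the implicit function theorem, there is $\rho_\ell>0$ with the following property. Whenever $\|y_0-y_0^{(\ell)}\|_V<\rho_\ell$ and $z$ is the associated target, some control $u_\ell$ with $\|u_\ell\|<1/\ell$ satisfies the three conditions of the theorem.

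Choose $c_{\ell+1}\ne0$ so small that

$$|c_{\ell+1}|\le e^{-\ell-1},\qquad\|c_{\ell+1}s_{\ell+1}\|_V\le2^{-\ell-1}\min_{i\le\ell}\rho_i,$$

and that the inequalities $\lambda_i>2\lambda_{i+1}$, $i\le\ell$, persist at $u=0$. The inequality for $i=\ell+1$ holds because the new state has rank $\ell+1$. This completes the induction.

The limit $y_0=\sum_jc_js_j$ and its target are smooth, and $\|y_0-y_0^{(\ell)}\|_V<\rho_\ell$ for every $\ell$. The theorem follows. $\square$
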